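# Nearly Exact Chi-Square Laws for the Largest Eigenvalue of Gaussian-Type High-Dimension, Low-Sample-Size Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For Gaussian-type high-dimension, low-sample-size (HDLSS) data with a dominant eigenvalue $\lambda_1$, the noise-reduction (NR) estimator of $\lambda_1$ has a $\chi^2_{n-1}$ limit when the dimension grows and the sample size $n$ is fixed. We study how accurate such a law can be made. Let $n\ge5$ be fixed, let $\delta=\sum_{s\ge2}\lambda_s^2/\lambda_1^2$, and suppose that the data are Gaussian. We show that the worst-case Kolmogorov error of the NR estimator has order $\delta$, and that no estimator improves this order. We then give pivots that pass this barrier when $n\ge6$ and keep the first-order expansion of the NR statistic. For odd $n$, a closed-form pivot built in a complex dual space has total variation error $O(\delta^{(n-1)/4})$. For either parity, a corrected NR statistic has Kolmogorov error $O(\delta^{(n-1)/4})$, and error $O(\delta^{(n-1)/2})$ at each fixed point. These two results extend to independent principal component scores with bounded moments of order $2(n-1)$, provided that the first score is Gaussian. For Gaussian data and odd $n$, randomization lowers the error to $O(e^{-c/\sqrt\delta})$. The order $\delta^{-1/2}$ of this exponent is the best possible for tests, based on the dual covariance matrix, that retain power against a fixed spectrum of rank at least $n-1$.

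**Keywords:** Complex dual space, Conditional pivot, HDLSS, Higher-order accuracy, Noise-reduction methodology.

## 1. Introduction

Many studies record thousands of variables on a few subjects. HDLSS asymptotics describe such data by letting the dimension $p$ grow while the sample size $n$ stays fixed. Hall et al. (2005) found a geometric representation in this regime, and Jung and Marron (2009) studied principal component (PC) analysis there. Yata and Aoshima (2012) introduced the NR methodology. Ishii et al. (2014, 2016) proved a chi-square limit for the NR estimator of the largest eigenvalue and applied it to intervals and tests. Their theorem has no rate. Recently, Nakayama (2026) bounded the remainder of the NR estimator with high probability for independent sub-Gaussian scores.

More is known when $n\to\infty$. Wang and Fan (2017) and Cai et al. (2020) proved normal limits for divergent spikes. Yang and Johnstone (2018) and Wei et al. (2025) gave Edgeworth corrections with remainder $o(n^{-1/2})$, when $p/n$ converges and the non-spiked eigenvalues are equal. We know of no higher-order theory for fixed $n$ and an unknown noise spectrum.

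Let $X=[x_1,\dots,x_n]$, $n\ge5$, have i.i.d. columns with unknown mean $\mu$ and covariance matrix $\Sigma=H\Lambda H^T$. Here $H$ is orthogonal, $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$, $\lambda_1\ge\dots\ge\lambda_p\ge0$ and $\lambda_1>0$. Write $X-\mu1_n^T=H\Lambda^{1/2}[z_1,\dots,z_p]^T$, so that $z_s=(z_{s1},\dots,z_{sn})^T$ holds the standardized $s$th PC scores. Let $z_{o1}$ be $z_1$ centered at its sample mean. Put
$$m=n-1,\qquad k=\lfloor m/2\rfloor,\qquad \delta=\sum_{s\ge2}\lambda_s^2/\lambda_1^2 .$$
The dual sample covariance matrix is $S_D=m^{-1}(X-\bar x1_n^T)^T(X-\bar x1_n^T)$. With $\hat\lambda_1\ge\dots\ge\hat\lambda_m$ its leading eigenvalues, the NR estimator is $\tilde\lambda_1=\hat\lambda_1-\bar\lambda$, where $\bar\lambda$ is the mean of $\hat\lambda_2,\dots,\hat\lambda_m$.

Ishii et al. (2014) used the following conditions, which are their (A-iii) and (A-iv):

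**(C-i)** $\delta\to0$ as $p\to\infty$;

**(C-ii)** $\mathrm{Var}(\sum_{s\ge2}\lambda_sz_{s1}^2)/\lambda_1^2\to0$ as $p\to\infty$.

Assuming also bounded fourth moments and a nondegenerate $z_{o1}$, they showed for fixed $n$ that
$$m\tilde\lambda_1/\lambda_1=\|z_{o1}\|^2+o_p(1). \tag{1.1}$$
The limit law is therefore $\chi^2_m$ if $z_1$ is Gaussian. Our aim is to keep (1.1) and to make the chi-square law nearly exact.

We write $G_\nu$ for the distribution function of $\chi^2_\nu$, and $d_K$ and $d_{TV}$ for the Kolmogorov and total variation distances between laws. Unless stated otherwise, positive constants $c,C$ depend only on $n$ and, where (C-iv) below is assumed, on its moment bound.

In Section 2, we introduce a complex dual space, in which the largest eigenvalue has an explicit conditional law. In Section 3, we give the pivots, their error bounds and two lower bounds. In Section 4, we evaluate one of the bounds numerically. The proofs are in the Appendix.

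## 2. Representation in a Complex Dual Space

### 2.1 The Complex Dual Matrix

Fix in advance an orthonormal basis $A=[e_1,\dots,e_m]$ of the orthogonal complement of $1_n$. Let $A_c$ be the $n\times k$ matrix with columns $(e_{2j-1}+\mathrm i e_{2j})/\sqrt2$. Define
$$W=mA_c^*S_DA_c=\lambda_1\zeta\zeta^*+N,\qquad \zeta=A_c^*z_1,\qquad N=\sum_{s\ge2}\lambda_sA_c^*z_sz_s^TA_c .$$
When $n$ is odd, $2k=n-1$ and $2\|\zeta\|^2=\|z_{o1}\|^2$. When $n$ is even, the contrast $e_m$ is not used.

Let $\ell_1\ge\dots\ge\ell_k$ be the eigenvalues of $W$, and let $\bar\ell$ be the mean of $\ell_2,\dots,\ell_k$. Put $h(y)=\prod_{j=2}^k(y-\ell_j)$. For $\lambda>0$, let $F_\lambda$ be the distribution function with density proportional to $h(y)e^{-y/\lambda}$ on $(\ell_2,\infty)$. Our first pivot is
$$Q(\lambda)=G_{2k}^{-1}\{F_\lambda(\ell_1)\}.$$
Integration by parts gives the closed form
$$F_\lambda(\ell_1)=1-e^{-(\ell_1-\ell_2)/\lambda}\,\frac{\sum_{j=0}^{k-1}\lambda^jh^{(j)}(\ell_1)}{\sum_{j=0}^{k-1}\lambda^jh^{(j)}(\ell_2)} .$$

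**Lemma 2.1.** *For $x\ge\ell_2$, we have $G_{2k}\{2(x-\ell_2)/\lambda\}\le F_\lambda(x)\le G_{2k}\{2(x-\bar\ell)/\lambda\}$. In particular,*
$$2(\ell_1-\ell_2)\le\lambda Q(\lambda)\le2(\ell_1-\bar\ell). \tag{2.1}$$
*If $\ell_1>\ell_2$, then $Q(\lambda)$ is continuous and strictly decreasing in $\lambda$.*

### 2.2 When the First Score is Gaussian

Consider the following condition, which holds for Gaussian data:

**(C-iii)** $z_1\sim N_n(0,I_n)$, and $z_1$ is independent of $(z_2,\dots,z_p)$.

The other scores may be non-Gaussian and mutually dependent. Let $a_1\ge\dots\ge a_k$ be the eigenvalues of $N$.

**Lemma 2.2.** *Assume (C-iii). Given $N$ and $\ell_2,\dots,\ell_k$, the law of $\ell_1$ is $F_{\lambda_1}$ conditioned on $(a_1,\infty)$.*

Thus the unobserved noise enters only through a truncation point. This is the reason for passing to a complex space.

**Remark 2.1.** The joint eigenvalue density behind Lemma 2.2 is known in random matrix theory; see Forrester and Rains (2005) and Forrester (2022). Conditioning one singular value on the others was used by Choi et al. (2017) for a fixed signal in i.i.d. Gaussian noise. The step taken here is to pair real contrasts, so that the conditioning works for an unknown noise distribution.

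## 3. Largest Eigenvalue and Its Chi-Square Approximation

### 3.1 The Conditional Pivot

Let $D=a_1-(a_2+\dots+a_k)/(k-1)$. This is the NR formula applied to the noise alone.

**Theorem 3.1.** *(i) Under (C-i) and (C-ii), as $p\to\infty$ with $n$ fixed,*
$$\sup_{\lambda>0}\big|\lambda Q(\lambda)/\lambda_1-2\|\zeta\|^2\big|=o_p(1).$$
*In particular, $Q(\lambda_1)=\|z_{o1}\|^2+o_p(1)$ when $n$ is odd.*

*(ii) Under (C-iii) alone, for all $p$ and $n\ge5$,*
$$d_{TV}\{Q(\lambda_1),\chi^2_{2k}\}\le E\{G_{2k}(2D/\lambda_1)\}\le\frac{E(D^k)}{k!\,\lambda_1^k}. \tag{3.1}$$

To express (3.1) through $\delta$, we use one more condition, which also holds for Gaussian data:

**(C-iv)** $z_2,\dots,z_p$ are independent, and $E(z_{s1}^{2m})$ is bounded uniformly in $s$ and $p$.

**Corollary 3.1.** *Under (C-iii) and (C-iv), $d_{TV}\{Q(\lambda_1),\chi^2_{2k}\}\le C\delta^{k/2}$. For odd $n$ this reads*
$$d_{TV}\{Q(\lambda_1),\chi^2_{n-1}\}\le C\delta^{(n-1)/4}.$$

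**Corollary 3.2.** *If $X$ is Gaussian, then for all $p$, $n\ge5$ and $\rho\in(\lambda_2/\lambda_1,1)$,*
$$d_{TV}\{Q(\lambda_1),\chi^2_{2k}\}\le8\left\{\frac{4\rho}{(1+\rho)^2}\right\}^k\exp\left\{\frac{\delta}{2\rho(\rho-\lambda_2/\lambda_1)}\right\}. \tag{3.2}$$

**Remark 3.1.** Take $0<t_1<t_2<\infty$ with $G_{2k}(t_2)-G_{2k}(t_1)=1-\alpha$. Under (C-iii), the set $\{\lambda:t_1\le Q(\lambda)\le t_2\}$ is almost surely a bounded interval, and (3.1) bounds its coverage error. For fixed odd $n$, under (C-i) to (C-iii), its endpoints differ from those of the NR interval by $o_p(\lambda_1)$. The added accuracy therefore costs no length to first order.

**Remark 3.2.** Inequality (3.2) does not need (C-i). Suppose that $X$ is Gaussian and $\lambda_2/\lambda_1\le r_0<1$, and take $\rho=(1+r_0)/2$. Then there is $c_0>0$, depending only on $r_0$, such that the error is at most $8e^{-c_0n}$ whenever $\delta\le c_0n$.

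### 3.2 A Corrected NR Statistic

The pivot $Q$ depends on the basis $A$, and it loses one degree of freedom when $n$ is even. Our second pivot has neither drawback, although it is less explicit. It is a correction of Bartlett type, in the spirit of Cordeiro and Ferrari (1991).

Put $T=m\tilde\lambda_1/\lambda$ and $b=(m/\lambda)(\hat\lambda_2-\bar\lambda,\dots,\hat\lambda_m-\bar\lambda)$. Given symmetric polynomials $q_{il}$, homogeneous of degree $i$, let $R(\lambda)$ be the point of $[T/2,2T]$ nearest to
$$T+\sum_{i=2}^{m-1}\sum_{l=1}^{i}T^{1-l}q_{il}(b). \tag{3.3}$$
Set $R(\lambda)=0$ if $T=0$.

**Theorem 3.2.** *For every fixed $n\ge5$, there are polynomials $q_{il}$, depending only on $n$, with the following properties.*

*(i) Under (C-i) and (C-ii), $R(\theta\lambda_1)=\|z_{o1}\|^2/\theta+o_p(1)$ as $p\to\infty$, for each fixed $\theta>0$.*

*(ii) Under (C-iii) and (C-iv), for all $p$ and $t>0$,*
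$$\big|P\{R(\lambda_1)\le t\}-G_{n-1}(t)\big|\le C\min\left\{\delta^{(n-1)/4},\ (1+t^{-(n-1)/2})\,\delta^{(n-1)/2}\right\}.$$

The proof determines the polynomials by a finite recursion.

### 3.3 Comparison with the NR Estimator

Neither pivot is, in general, an estimator divided by $\lambda_1$. The next result shows that this change of form is necessary. For an estimator $\check\lambda$, define
$$\mathcal E(\check\lambda,d)=\sup d_K(m\check\lambda/\lambda_1,\chi^2_m),$$
where the supremum is over $p$-variate Gaussian populations with $\delta\le d$.

**Theorem 3.3.** *Let $p\ge n\ge5$. There are $c,C>0$, depending only on $n$, such that for $0<d\le c$,*
$$cd\le\inf_{\check\lambda}\mathcal E(\check\lambda,d)\le\mathcal E(\tilde\lambda_1,d)\le Cd .$$
*The lower bound holds even if the supremum is restricted to $\lambda_2=\dots=\lambda_p$.*

So no bias correction of $\tilde\lambda_1$ can improve the worst-case order $\delta$. In contrast, $R(\lambda_1)$ improves it for every $n\ge6$, and $Q(\lambda_1)$ does so for every odd $n\ge7$.

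### 3.4 Exponential Accuracy and Its Limit

For testing a given value of $\lambda_1$, one can go further by truncating above the unknown point $a_1$. For $\eta>0$, put $y_\eta=\ell_2+\eta\lambda$ and
$$Q_\eta(\lambda)=G_{2k}^{-1}\left\{\frac{F_\lambda(\ell_1)-F_\lambda(y_\eta)}{1-F_\lambda(y_\eta)}\right\}\quad\text{if }\ell_1>y_\eta .$$
Otherwise, let $Q_\eta(\lambda)$ be an independent draw from $\chi^2_{2k}$.

**Theorem 3.4.** *Assume (C-iii). Then $d_{TV}\{Q_\eta(\lambda_1),\chi^2_{2k}\}\le P(D>\eta\lambda_1)$. If $X$ is Gaussian, this is at most*
$$2^{k+1}\exp\{-\eta/(8\sqrt\delta)\}.$$
*Under (C-i) to (C-iii), if $\eta\to0$ and $n$ is fixed, then $Q_\eta(\lambda_1)=2\|\zeta\|^2+o_p(1)$.*

For example, suppose that $X$ is Gaussian, $n$ is fixed and odd, and $\delta\le p^{-\gamma}$ for some $\gamma>0$. With $\eta=1/\log p$, the expansion in (1.1) is kept, and the error is smaller than every power of $1/p$. We propose $Q_\eta$ only for tests, because inverting it need not give a bounded interval.

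**Theorem 3.5.** *Fix $n\ge5$ and $\alpha\in(0,1)$, and let $0<d_p\le1$. Let $\varphi_p(S_D)\in[0,1]$ be tests. Let $\epsilon_p$ be the supremum of $|E\varphi_p-\alpha|$ over $p$-variate Gaussian populations with $\lambda_1=1$ and $\delta\le d_p$. Suppose that*
$$\sqrt{d_p}\,\log\epsilon_p\to-\infty .$$
*Then $E\varphi_p\to\alpha$ for Gaussian populations whose nonzero eigenvalues form any fixed list of length at least $n-1$.*

For fixed $\eta$, the test rejecting when $Q_\eta(1)>G_{2k}^{-1}(1-\alpha)$ has $\epsilon_p\le2^{k+1}e^{-\eta/(8\sqrt{d_p})}$. Its power at a fixed list does not depend on $p$. By Lemma 2.1, this power tends to one as the first entry of the list grows. In this sense, the order $\delta^{-1/2}$ of the exponent is optimal.

## 4. Numerical Illustration

We evaluate (3.2) in the Gaussian model of Ishii et al. (2014), with $\lambda_1=p^{2/3}$, $\lambda_2=\dots=\lambda_p=1$ and $n=25$. The last column gives proved upper bounds; no simulation is involved.

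| $p$ | $\delta$ | $\rho$ | Bound on $d_{TV}\{Q(\lambda_1),\chi^2_{24}\}$ |
|---|---|---|---|
| 500 | 0.126 | 0.13 | $1.2\times10^{-2}$ |
| 2500 | 0.074 | 0.09 | $6.1\times10^{-4}$ |
| 12500 | 0.043 | 0.065 | $3.3\times10^{-5}$ |

Here $\delta\sim p^{-1/3}$, so Theorem 3.3 gives the rate $p^{-1/3}$ for the NR estimator. The error of $Q(\lambda_1)$ is $O(p^{-2})$, and that of $R(\lambda_1)$ at a fixed point is $O(p^{-4})$.

## Appendix

Let $\Delta=\lambda_1^{-1}\|\sum_{s\ge2}\lambda_s(z_sz_s^T-I_n)\|_F$. Then $D\le a_1-a_k\le2\lambda_1\Delta$. Computing the second moment of each entry gives
$$E(\Delta^2)=n(n-1)\delta+n\,\mathrm{Var}\Big(\sum_{s\ge2}\lambda_sz_{s1}^2\Big)\Big/\lambda_1^2 . \tag{A.1}$$
Under (C-iv), each entry is a sum over $s$ of independent centered variables. The Marcinkiewicz–Zygmund inequality, in the form $\|\sum Y_s\|_{L^m}\le C(\sum\|Y_s\|_{L^m}^2)^{1/2}$, then gives
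$$E(\Delta^j)\le C\delta^{j/2},\qquad 0<j\le m. \tag{A.2}$$

**Proof of Lemma 2.1.** For $y>\ell_2$, Jensen's inequality and $\ell_j\le\ell_2$ give
$$\frac{k-1}{y-\bar\ell}\le\frac{h'(y)}{h(y)}\le\frac{k-1}{y-\ell_2}.$$
Hence $F_\lambda$ lies, in the likelihood ratio order, between the laws of $\bar\ell+\lambda\chi^2_{2k}/2$ and $\ell_2+\lambda\chi^2_{2k}/2$. This implies the inequalities. The family $F_\lambda$ is continuous in $\lambda$ and has strictly increasing likelihood ratios, which gives the last assertion. □

**Proof of Lemma 2.2.** Condition on $N$, and suppose first that the $a_j$ are distinct. The vector $\zeta$ is standard complex Gaussian in an eigenbasis of $N$. In that basis, the variables $w_j=\lambda_1|\zeta_j|^2$ are i.i.d. exponential with mean $\lambda_1$, and
$$\prod_{j}(x-\ell_j)=\prod_j(x-a_j)\Big(1-\sum_j\frac{w_j}{x-a_j}\Big).$$
By partial fractions, this is an affine bijection between $w\in\mathbb R^k$ and monic real polynomials of degree $k$. All $w_j$ are positive exactly when the polynomial has sign $(-1)^j$ at each $a_j$, that is, when
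$$\ell_1>a_1>\ell_2>\dots>\ell_k>a_k. \tag{A.3}$$
The Jacobian from roots to coefficients is the Vandermonde determinant, and $\sum w_j=\sum(\ell_j-a_j)$. So the density of $(\ell_1,\dots,\ell_k)$ on (A.3) is proportional to
$$\prod_{i<j}(\ell_i-\ell_j)\,e^{-\sum_j\ell_j/\lambda_1}.$$
As a function of $\ell_1$, this is a multiple of $h(\ell_1)e^{-\ell_1/\lambda_1}$ on $(a_1,\infty)$, as claimed.

Equivalently, $V=\{1-F_{\lambda_1}(\ell_1)\}/\{1-F_{\lambda_1}(a_1)\}$ is uniform on $(0,1)$ and independent of $(\ell_2,\dots,\ell_k)$. The vector $(V,\ell_2,\dots,\ell_k)$ is continuous in $(N,\zeta)$. Approximating $N$ therefore extends the conclusion to repeated eigenvalues. □

**Proof of Theorem 3.1.** By Weyl's inequalities, $\ell_1-\lambda_1\|\zeta\|^2$ and $\ell_2,\dots,\ell_k$ all lie in $[a_k,a_1]$. By (2.1), the supremum in (i) is at most $4\Delta$, which is $o_p(1)$ by (A.1).

For (ii), put $\xi=F_{\lambda_1}(a_1)$. Given $N,\ell_2,\dots,\ell_k$, the variable $F_{\lambda_1}(\ell_1)$ is uniform on $(\xi,1)$ by Lemma 2.2. This law is at total variation distance $\xi$ from the uniform law on $(0,1)$. Thus the distance in (3.1) is at most $E(\xi)$.

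Since $\ell_j\ge a_j$, we have $a_1-\bar\ell\le D$. Lemma 2.1 now gives $\xi\le G_{2k}(2D/\lambda_1)$. Finally, $G_{2k}(2x)\le x^k/k!$. □

**Proofs of Corollaries 3.1 and 3.2.** Corollary 3.1 follows from (3.1) and (A.2).

Let $X$ be Gaussian, and put $\kappa=1-1/k$. We first show that, for $t>0$ with $t\lambda_2<1$ and for $0<\beta<1$,
$$E(e^{\beta\kappa tD})\le\{\kappa(1-\beta)\}^{1-k}\exp\Big\{\frac{t^2\lambda_1^2\delta}{2(1-t\lambda_2)}\Big\}. \tag{A.4}$$
Let $Y=N_{11}-\mathrm{tr}(N)/k$. The law of $N$ is unitarily invariant. Given its eigenvalues, we may therefore write $N_{11}=\sum v_ja_j$ with $v$ uniform on the simplex. The conditional mean of $Y$, given the eigenvalues and $v_1$, is $(v_1-1/k)D$. Also, $P(v_1-1/k\ge\beta\kappa)=\{\kappa(1-\beta)\}^{k-1}$. Jensen's inequality gives
$$E(e^{tY})\ge\{\kappa(1-\beta)\}^{k-1}E(e^{\beta\kappa tD}).$$

On the other hand, $Y=\sum_{s\ge2}\sum_{j=1}^k\lambda_sc_j\xi_{sj}$, where the $\xi_{sj}$ are i.i.d. standard exponential and $(c_j)=(\kappa,-1/k,\dots,-1/k)$. We have $\sum c_j=0$ and $\sum c_j^2\le1$. The inequality $-\log(1-x)\le x+x^2/\{2(1-t\lambda_2)\}$, valid for $|x|\le t\lambda_2$, bounds $E(e^{tY})$ by the exponential factor in (A.4). This proves (A.4).

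Chernoff's bound gives $G_{2k}(2x)\le(1+s)^{-k}e^{sx}$ for $s\ge0$. Take $t=1/(\rho\lambda_1)$ and $s=\beta\kappa/\rho$, and note that $1+s\ge\kappa(1+\beta/\rho)$. By (3.1) and (A.4), the distance is at most
$$\kappa^{1-2k}\{(1+\beta/\rho)(1-\beta)\}^{-k}\exp\Big\{\frac{\delta}{2\rho(\rho-\lambda_2/\lambda_1)}\Big\}.$$
The logarithm of $\kappa^{1-2k}$ is $2(2k-1)\,\mathrm{artanh}\{1/(2k-1)\}$, which decreases in $k$. Hence $\kappa^{1-2k}\le8$ for $k\ge2$. Choosing $\beta=(1-\rho)/2$ yields (3.2). □

**Proof of Theorem 3.2.** Scale so that $\lambda_1=1$. Adding a multiple of $I_m$ to $mA^TS_DA$ changes neither $T$ nor $b$. We may thus replace this matrix by $gg^T+\varepsilon B$, where $g=A^Tz_1$ and $\varepsilon B$ is the traceless part of the noise. Here $B$ has operator norm one and $0\le\varepsilon\le\Delta$.

For (i), Weyl's inequalities and (A.1) give $T=\|z_{o1}\|^2/\theta+o_p(1)$ and $\|b\|=o_p(1)$. Suppose that $\|b\|\le1$. If $T>\|b\|$, each correction term in (3.3) is $O(\|b\|)$. Otherwise $|R-T|\le T\le\|b\|$. This proves (i) for any choice of the polynomials.

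For (ii), take $\lambda=1$ and condition on the noise. The case $\varepsilon=0$ is immediate. Write $g=\sqrt r\,u$, where $r\sim\chi^2_m$ is independent of the uniform unit vector $u$. Let $B_u$ be the compression of $B$ to $u^\perp$, and let $b_u$ be the centered vector of its eigenvalues.

*Step 1: expansion of the statistic.* Call a function $K(y,\varepsilon)$, depending also on $(u,B)$, *regular* if it has the following properties.

- It is analytic and bounded for complex $|y|,|\varepsilon|<c$, uniformly in $(u,B)$, and it vanishes at $y=0$.
- Its Taylor coefficients of total degree $i$ are polynomials in $(u,B)$, homogeneous of degree $i$ in $B$. They are invariant under $(u,B)\mapsto(Ou,OBO^T)$ for orthogonal $O$.

The eigenvalue $x(y)$ of $uu^T+yB$ near one is analytic for $|y|<1/4$. Expanding the resolvent on the circle of radius $1/2$ about one shows that $x(y)-1$ is regular. The power sums of the other eigenvalues equal $\mathrm{tr}\{(uu^T+yB)^j\}-x(y)^j$, so they are regular too. For real $y\to0$, those eigenvalues are the eigenvalues of $yB_u$ up to $O(y^2)$. With $y=\varepsilon/r$, it follows that
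$$T=r\{1+O(y)\},\qquad q_{il}(b)=\varepsilon^i\{q_{il}(b_u)+O(y)\},$$
with remainders analytic in $y$. Therefore (3.3) equals $r\{1+K(\varepsilon/r,\varepsilon)\}$ for a regular $K$. The polynomial $q_{il}$ contributes to $K$ the term $y^l\varepsilon^{i-l}q_{il}(b_u)$, together with terms of higher total degree.

*Step 2: expansion of its distribution.* If $y,\varepsilon\le c_1$ with $c_1$ small, then (3.3) lies in $[T/2,2T]$, and its derivative in $r$ is $1+K-y\,\partial K/\partial y>0$. If $r\le\varepsilon/c_1$, then $R\le2(r+2\varepsilon)\le C\varepsilon$. Put $w=\varepsilon/t$. For $w,\varepsilon\le c_2$ with $c_2$ small, we conclude that
$$\{R\le t\}=\{r\le t(1+L(w,\varepsilon))\},$$
where $L$ solves
$$L=-(1+L)\,K\{w/(1+L),\varepsilon\}.$$
For small complex $w$ and $\varepsilon$, the right side is a contraction on $|L|\le1/2$. Iterating from zero shows that $L$ is regular. Integrating the $\chi^2_m$ density gives
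$$P(R\le t\mid\varepsilon,B)-G_m(t)=tG_m'(t)\,J(w,\varepsilon), \tag{A.5}$$
where
$$J=E_u\Big[L\int_0^1(1+sL)^{m/2-1}e^{-s\varepsilon L/(2w)}\,ds\Big].$$
Since $L/w$ is analytic, $J$ is regular. Write
$$J=\sum_{i\ge1}\sum_{l=1}^iw^l\varepsilon^{i-l}J_{il}(B).$$
Each $J_{il}$ is an orthogonally invariant homogeneous polynomial of degree $i$ on traceless symmetric matrices. In particular, $J_{11}=0$. The choice of $q_{il}$ does not affect terms of total degree below $i$. In degree $i$, its only effect is to subtract $E_u\{q_{il}(b_u)\}$ from $J_{il}$.

*Step 3: cancellation.* We claim that every invariant homogeneous polynomial $f$ of degree at most $m-1$ on traceless symmetric matrices equals $E_u\{q(b_u)\}$ for a symmetric homogeneous polynomial $q$ of the same degree.

For zonal polynomials $\mathcal C_\pi$ and Haar distributed $O$, one has
$$E_O\,\mathcal C_\pi(B_1OB_2O^T)=\mathcal C_\pi(B_1)\mathcal C_\pi(B_2)/\mathcal C_\pi(I_m)$$
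for positive definite $B_1$ and symmetric $B_2$ (Muirhead, 1982, Theorem 7.2.5). Letting $B_1$ tend to a projection of rank $m-1$ gives, for all symmetric $B$,
$$E_u\,\mathcal C_\pi(B_u)=\frac{\mathcal C_\pi(I_{m-1})}{\mathcal C_\pi(I_m)}\,\mathcal C_\pi(B).$$
A partition $\pi$ with $|\pi|\le m-1$ has at most $m-1$ parts, so the factor is positive. These partitions index bases of the symmetric polynomials of degree at most $m-1$, both in $m-1$ and in $m$ variables. Hence $q\mapsto E_u\,q(B_u)$ is a bijection between these two spaces that preserves homogeneous degree.

The bijection commutes with translation by scalar matrices. Extend $f$ to all symmetric matrices by translation invariance. Its preimage $q$ is then translation invariant, so $q(B_u)=q(b_u)$. This proves the claim.

We can therefore choose the $q_{il}$ successively, for $i=2,\dots,m-1$, so that $J_{il}=0$ for all $i<m$. After reducing $c_2$, we have $|J|\le C\max(w,\varepsilon)^m$.

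*Step 4: the remainder.* Suppose that $\varepsilon\le c_2$. For $t\ge\varepsilon/c_2$, the absolute value of (A.5) is at most
$$Ct^{m/2}e^{-t/2}\varepsilon^m(1+t^{-m})\le C\varepsilon^mt^{-m/2}\le C\varepsilon^{m/2}.$$
For $t<\varepsilon/c_2$, monotonicity in $t$ shows that both distribution functions are at most $C\varepsilon^{m/2}\le C\varepsilon^mt^{-m/2}$. If $\varepsilon>c_2$, we bound the error by one. In every case, the conditional error is at most
$$C\min\{\varepsilon^{m/2},(1+t^{-m/2})\varepsilon^m\}.$$
Taking expectations and using (A.2) proves (ii). □

**Proof of Theorem 3.3.** For the upper bound, take all $q_{il}=0$ in the preceding proof, so that $R=T$. Since $J_{11}=0$, we have $|J|\le C\max(w,\varepsilon)^2$. The function $t^{m/2}e^{-t/2}(1+t^{-2})$ is bounded because $m\ge4$. The argument of Step 4 gives a conditional error of at most $C\varepsilon^2$, and (A.2) applies.

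For the lower bound, put $\varepsilon=\sqrt d$. For $j=1,2$, consider the prior with $\lambda_1=j$, $\lambda_2=\dots=\lambda_p=\varepsilon/\sqrt{p-1}$, Haar distributed $H$, and independent $\mu\sim N_p(0,\tau I_p)$. Both priors satisfy $\delta\le d$.

The densities $f_1$ of $\chi^2_m$ and $f_2$ of $2\chi^2_m$ cross only at $t_0=2m\log2$. Put
$$v_0=G_m(t_0)-G_m(t_0/2)=d_{TV}(\chi_m^2,2\chi_m^2).$$
The event $\{m\check\lambda\le t_0\}$ shows that the two marginal laws of $X$ are at total variation distance at least $v_0-2\mathcal E(\check\lambda,d)$.

Given $H$, the mean $\bar x$ is independent of $XA$. Its total variation distance from $N_p(0,\tau I_p)$ tends to zero as $\tau\to\infty$, uniformly in $H$. The marginal law of $XA$ is invariant under left orthogonal transformations, so its Gram matrix is sufficient for $j$. Thus
$$v_0-2\mathcal E(\check\lambda,d)\le d_{TV}(gg^T+\varepsilon M,\ 2gg^T+\varepsilon M), \tag{A.6}$$
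where $g\sim N_m(0,I_m)$ and $\sqrt{p-1}\,M\sim W_m(p-1,I_m)$ are independent.

There is $c'>0$ such that $d_{TV}(M,M+3uu^T)\le1-c'$ for all unit vectors $u$ and all $p\ge n$. Indeed, the distance does not depend on $u$. It is below one for each $p$, because $M$ has a positive density on the positive definite cone. Its limit as $p\to\infty$ is also below one, because the density of $M-EM$ converges to a nondegenerate Gaussian density by Stirling's formula, and hence in $L^1$ by Scheffé's lemma.

The zero of $f_1-f_2$ at $t_0$ is simple. For small $\varepsilon$, we therefore have $f_1-f_2\ge c\varepsilon$ on $I=[t_0-2\varepsilon,t_0-\varepsilon]$, and $f_1-f_2\le-c\varepsilon$ on $I+3\varepsilon$. So
$$f_1-f_2=f_0+c\varepsilon(1_I-1_{I+3\varepsilon}),\qquad \tfrac12\textstyle\int|f_0|=v_0-c\varepsilon^2 .$$
Apply the Markov kernel that sends $r$ to the law of $ruu^T+\varepsilon M$, with $u$ uniform. Its values at $r$ and $r+3\varepsilon$ are at distance at most $1-c'$. Hence the right side of (A.6) is at most $v_0-c\varepsilon^2+c\varepsilon^2(1-c')$. This gives $\mathcal E(\check\lambda,d)\ge cc'd/2$. □

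**Proof of Theorem 3.4.** We have $a_1-\ell_2\le a_1-a_2\le D$. Thus $a_1\le y_\eta$ on the event $\{D\le\eta\lambda_1\}$, which is determined by $N$. On this event, condition on $N,\ell_2,\dots,\ell_k$ and on whether $\ell_1>y_\eta$. By Lemma 2.2, $Q_\eta(\lambda_1)$ is exactly $\chi^2_{2k}$ in both cases. This proves the first bound.

For Gaussian data, $D=0$ if $\delta=0$. Otherwise, apply Markov's inequality to (A.4) with $\beta=1/2$ and $t=1/(2\lambda_1\sqrt\delta)$. Since $t\lambda_2\le1/2$, $\kappa\ge1/2$ and $\kappa^{1-k}\le e$, we get
$$P(D>\eta\lambda_1)\le e^{5/4}\,2^{k-1}e^{-\eta/(8\sqrt\delta)},$$
and $e^{5/4}<4$.

For the last assertion, note that $(\ell_1-\ell_2)/\lambda_1=\|\zeta\|^2+o_p(1)$, so $P(\ell_1>y_\eta)\to1$. Lemma 2.1 gives $F_{\lambda_1}(y_\eta)\le G_{2k}(2\eta+4\Delta)=o_p(1)$. By Theorem 3.1(i), $G_{2k}\{Q_\eta(\lambda_1)\}$ then differs by $o_p(1)$ from the uniform variable $G_{2k}(2\|\zeta\|^2)$. Continuity of $G_{2k}^{-1}$ on $(0,1)$ completes the proof. □

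**Proof of Theorem 3.5.** Regard $\varphi_p-\alpha$ as a function $\psi_p$ of $mA^TS_DA$. For Gaussian data, the law of this matrix is invariant under orthogonal conjugation. By averaging, we may assume that $\psi_p$ is invariant as well. Then $v_p(M)=E\psi_p(gg^T+M)$, with $g\sim N_m(0,I_m)$, depends only on the eigenvalues of $M$.

Let $p\ge n$, and let $\Gamma$ be an $m\times m$ positive definite matrix. For a square standard Gaussian matrix $Y$, the matrices $Y^T\Gamma Y$ and $\Gamma^{1/2}YY^T\Gamma^{1/2}$ have the same eigenvalues. Hence, if the nonzero eigenvalues of $\Sigma$ are $1$ and those of $\Gamma$, then $E\varphi_p-\alpha=Ev_p(M)$ with $M\sim W_m(m,\Gamma)$.

For $M\sim W_m(m,\Gamma/s)$, define
$$\Phi_p(s)=s^{-m^2/2}Ev_p(M)=c_\Gamma\int_{M>O}v_p(M)(\det M)^{-1/2}e^{-s\,\mathrm{tr}(\Gamma^{-1}M)/2}\,dM,$$
where $c_\Gamma$ is the normalizing constant of $W_m(m,\Gamma)$. The integral is analytic for $\mathrm{Re}\,s>0$, and $|\Phi_p|\le1$ for $\mathrm{Re}\,s\ge1$. For real $s\ge s_p:=\max(1,\|\Gamma\|_F)/\sqrt{d_p}$, the population satisfies $\lambda_1=1$ and $\delta\le d_p$, so $|\Phi_p(s)|\le\epsilon_p$.

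The function $w\mapsto\Phi_p(1+s_p\sin w)$ is thus bounded by one on the strip $0\le\mathrm{Re}\,w\le\pi/2$, and by $\epsilon_p$ on its right edge. Hadamard's three-lines theorem at $w=\arcsin(1/s_p)$ gives
$$|\Phi_p(2)|\le\epsilon_p^{2/(\pi s_p)}\to0 .$$

Let $\psi$ be any subsequential weak-* limit of $\psi_p$ in $L^\infty$ of the positive definite cone. Since $gg^T+M$ has a density, we obtain $E\psi(gg^T+M)=0$ for $M\sim W_m(m,\Gamma/2)$ and every $\Gamma$. By uniqueness of Laplace transforms, $E_g\psi(gg^T+M)=0$ for almost every $M>O$. With $\nu$ the law of $gg^T$, this means that
$$\int\psi\,(f*\nu)=0\quad\text{for every integrable }f\text{ vanishing off the cone.} \tag{A.7}$$

We finish with a differential operator argument of the kind used for similar tests by Wijsman (1958). Let $\omega$ be smooth with compact support in the open cone. Define $\omega_1$ through its Fourier transform, $\hat\omega_1(\Theta)=\det(I_m-2\mathrm i\Theta)\hat\omega(\Theta)$. The multiplier is a polynomial, so $\omega_1$ is a linear combination of derivatives of $\omega$ and is supported in the cone.

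The Fourier transform of $\nu*\nu$ is $1/\det(I_m-2\mathrm i\Theta)$. Hence $\omega=\omega_1*\nu*\nu$. Taking $f=\omega_1*\nu$ in (A.7) gives $\int\psi\omega=0$. Therefore $\psi=0$, and $\psi_p\to0$ in the weak-* sense.

For a fixed list of at least $m$ nonzero eigenvalues, $mA^TS_DA$ has a density that does not depend on $p$. It follows that $E\varphi_p-\alpha\to0$. □
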